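# A SHORT PROOF OF OPTIMALITY FOR EMPIRICAL STRATEGIES IN MARKOV GAMES: DISCOUNTED AND AVERAGE CRITERIA

Claude

*Autonomous unpublished manuscript*

We consider zero-sum Markov games $x_{t+1}=F(x_t,a_t,b_t,\xi_t)$ with possibly unbounded payoff, in which the unknown law of the i.i.d. disturbances is replaced by the empirical distribution. We give a short, elementary proof of the discounted and average optimality theorems of Luque-Vásquez and Minjárez-Sosa. The hypotheses are those used in their proofs: continuity, compact action sets, a pathwise drift inequality and equicontinuity, together with minorization, moment and Lipschitz conditions for the average criterion. Both theorems follow from a single one-stage inequality. The drift inequality is used in the original proof of the average theorem but is not listed in its statement. We show by an example that it cannot be omitted.

*Keywords:* Markov games, empirical distribution, vanishing discount, average optimality

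*Classification:* 91A15, 62G30

## 1. INTRODUCTION

Players who do not know the law of the noise in a stochastic game can estimate it and act as if the estimate were exact. Luque-Vásquez and Minjárez-Sosa [9] justified this procedure for zero-sum games with dynamics

$$x_{t+1}=F(x_t,a_t,b_t,\xi_t),\qquad t=0,1,\ldots, \tag{1}$$

where the $\xi_t$ are observable and i.i.d., and their law $\theta$ is estimated by the empirical distribution $\theta_t$. For a fixed discount factor, the empirical values converge and limit points of the empirical optimal strategies are optimal [9, Theorem 4.5]. For the average criterion, it is optimal to follow at time $t$ the solution of the empirical game with a discount factor $\alpha_t$ that increases slowly to one [9, Theorem 5.3].

We reprove both results, as Theorems 4.2 and 5.2, under the regularity, drift and minorization conditions used in [9]. The idea is as follows. The drift inequality confines every play to a set on which the payoff is bounded. On such a set, an empirical optimal action satisfies the Shapley inequality of the true game up to an explicit error. Passing to the limit in this inequality proves the discounted theorem, and summing it over time proves the average theorem. Integrating it over the sample gives the nonrandom strategies in both cases.

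The proof of the average theorem in [9] has four substantial ingredients, none of which is needed here.

- The ergodic theorem of Jaśkiewicz and Nowak [8] is replaced by a direct norm bound. The existence of the average value comes out of the proof, and convergence of the normalized discounted values is never used.
- Dudley's rate theorem [3] is replaced by a variance estimate on one grid. This suffices because we lose one factor $(1-\alpha_t)^{-1}$ instead of two.
- The weighted limit relations adapted from [6] are unnecessary, since the weight is bounded along each play.
- The decomposition of time into blocks of constant discount factor is replaced by one telescoping sum. The restriction on how often $\alpha_t$ may change disappears with it.

Apart from elementary probability, we quote only standard facts on one-stage games and measurable selection.

Earlier work on games with an unknown disturbance density includes [12, 13], and the use of slowly varying discount factors in [9] comes from [5]. The monograph [11] also has a chapter on the empirical scheme; we have not seen its text, and our comparisons are with [9]. The individual devices used below are known. Lemma 3.6 is a standard perturbation estimate (see [19, 17] for approximation of games and [2, 20] for control processes). Subtracting a minorant from the transition law underlies the fixed-point approach of [18]. Summing Shapley inequalities with varying discount factors is an idea of [10], and our partition estimate is a one-scale form of the arguments in [14, 3]. Our contribution is the short proof obtained by combining them, and Example 6.1.

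Sections 2 and 3 give the model and the preliminaries. Sections 4 and 5 treat the two criteria, and Section 6 discusses the drift inequality.

**Notation.** For a Borel space $Y$, $\mathbb P(Y)$ is the set of probability measures on $Y$ with the weak topology. Measurability is in the Borel sense, and $\mu(f):=\int f\,d\mu$. The oscillation of $f$ on $D$ is $\sup_Df-\inf_Df$. The sample $\{\xi_t\}$ is defined on $(\Omega,\mathcal F,P)$, with expectation $E$.

## 2. THE GAME MODEL

The state space $X$, the action spaces $A,B$ and the disturbance space $S$ are Borel spaces. At state $x$ the players have nonempty action sets $A(x)$ and $B(x)$, and

$$\mathbb K:=\{(x,a,b):x\in X,\ a\in A(x),\ b\in B(x)\}$$

is a Borel set. The dynamics $F:\mathbb K\times S\to X$ and the payoff $r:\mathbb K\to\mathbb R$ are measurable. Player 1 maximizes and player 2 minimizes. For $\mu\in\mathbb P(S)$, let $Q_\mu$ be the transition kernel given by

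$$Q_\mu v(x,a,b):=\int_Sv(F(x,a,b,s))\,\mu(ds).$$

A strategy measurably assigns an admissible mixed action to each history $h_t=(x_0,a_0,b_0,\xi_0,\ldots,\xi_{t-1},x_t)$. It is *Markov* if it depends only on $(t,x_t)$, and *stationary* if it depends only on $x_t$. Given $h_t$, the two actions are drawn independently. Then $\xi_t$ is drawn from $\theta$, independently of $(h_t,a_t,b_t)$, and the state moves by (1). In particular, the law of $\{\xi_t\}$ does not depend on the strategies. A mixed action used as an argument is integrated out; for example, $g(x,\varphi^1,b)=\int g(x,a,b)\,\varphi^1(da|x)$.

**Optimality criteria.** For strategies $\pi^1,\pi^2$ and $\alpha\in(0,1)$, the discounted payoff is $E_x^{\pi^1,\pi^2}\sum_{t\ge0}\alpha^tr(x_t,a_t,b_t)$. The average payoff is

$$J:=\liminf_{n\to\infty}J_n,\qquad J_n(x,\pi^1,\pi^2):=\frac1nE_x^{\pi^1,\pi^2}\sum_{t<n}r(x_t,a_t,b_t). \tag{2}$$

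Under either criterion, the game has a *value* if $\sup_{\pi^1}\inf_{\pi^2}$ and $\inf_{\pi^2}\sup_{\pi^1}$ of the payoff agree. A strategy is *optimal* if it guarantees the value from every initial state against every strategy of the opponent.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

The next three assumptions are those of [9], with the same numbers.

**Assumption 3.1.** (a) $A(\cdot)$ and $B(\cdot)$ are continuous multifunctions with compact values.

(b) $r$ is continuous and $|r(x,a,b)|\le MW(x)$, where $M$ is a constant, $W:X\to[1,\infty)$, and both $W$ and $Q_\theta W$ are continuous.

(c) $F(\cdot,\cdot,\cdot,s)$ is continuous for every $s\in S$.

**Assumption 3.2.** For some $\beta\in(0,1)$, measurable $\psi:\mathbb K\to[0,1]$, and $m^*\in\mathbb P(X)$ with $d:=m^*(W)<\infty$:

(a) $Q_\theta W\le\beta W+\psi d$ on $\mathbb K$;

(b) $Q_\theta(\cdot|x,a,b)\ge\psi(x,a,b)\,m^*(\cdot)$ on $\mathbb K$;

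(c) $x\mapsto\inf_{a,b}\psi(x,a,b)$ is measurable and has positive $m^*$-integral.

**Assumption 3.3.** $W(F(x,a,b,s))\le\beta W(x)+d$ on $\mathbb K\times S$, where $\beta\in(0,1)$ and $d\ge1$ are constants (those of Assumption 3.2 when it is also imposed).

We write $\|v\|_W:=\sup_X|v|/W$.

**Remark 3.4.** (a) (Reduction to bounded payoff) Let $c_0:=d/(1-\beta)$, and for $c\ge c_0$ let $X_c:=\{W\le c\}$. Since $\beta c+d\le c$, Assumption 3.3 implies that *no play leaves $X_c$*, whatever the actions and disturbances. Let $\|\cdot\|_c$ denote the supremum norm over $X_c$, or over the triples of $\mathbb K$ with $x\in X_c$. Thus $\|r\|_c\le Mc$. Each $x$ belongs to $X_c$ for $c=c_0W(x)$, so a bound $\|v\|_c\le Kc$ for all $c\ge c_0$ gives $\|v\|_W\le c_0K$.

(b) (One-stage games) Under Assumption 3.1(a), if $g$ is continuous on $\mathbb K$, then the game $g(x,\cdot,\cdot)$ has a value $\operatorname{val}g(x)$ in mixed actions. This value is continuous in $x$, and both players have optimal mixed actions that are measurable in $x$. If $g$ also depends measurably on a parameter in a Borel space, the value and the selections can be taken jointly measurable. These are the minimax theorem [4] and the maximum theorems [1, Theorems 17.31 and 18.19], applied to the continuous compact-valued multifunctions $\mathbb P(A(\cdot))$ and $\mathbb P(B(\cdot))$ (see [7]). Clearly

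$$\|\operatorname{val}g-\operatorname{val}g'\|_c\le\|g-g'\|_c,\qquad\|Q_\mu v\|_c\le\|v\|_c. \tag{3}$$

The following form of Shapley's theorem [16] is needed to define the empirical strategies. We recall the usual proof for completeness.

**Theorem 3.5.** Let Assumptions 3.1 and 3.3 hold. For every $\mu\in\mathbb P(S)$ and $\alpha\in(0,1)$, the discounted game with disturbance law $\mu$ has a continuous value $V^\mu_\alpha$. The function $G^\mu_\alpha:=r+\alpha Q_\mu V^\mu_\alpha$ is continuous, and

$$V^\mu_\alpha=\operatorname{val}G^\mu_\alpha,\qquad\|V^\mu_\alpha\|_c\le\frac{Mc}{1-\alpha}. \tag{4}$$

Stationary strategies $\varphi^1,\varphi^2$ are optimal whenever

$$G^\mu_\alpha(x,a,\varphi^2)\le V^\mu_\alpha(x)\le G^\mu_\alpha(x,\varphi^1,b)\qquad\text{for all }(x,a,b)\in\mathbb K. \tag{5}$$

Such strategies exist and can be chosen measurable in $(x,\mu)$.

Proof. Put $w_0=0$ and $w_{n+1}=\operatorname{val}(r+\alpha Q_\mu w_n)$. By dominated convergence and Remark 3.4, each $w_n$ is continuous in $x$ and measurable in $(x,\mu)$, and $\|w_{n+1}-w_n\|_c\le\alpha^nMc$. The interiors of the sets $X_c$ cover $X$, so the limit $V^\mu_\alpha$ is continuous. It satisfies (4), $G^\mu_\alpha$ is continuous, and Remark 3.4(b) provides strategies satisfying (5).

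Iterating the right inequality of (5), against any strategy of player 2, shows that $\sum_{t<n}\alpha^tr(x_t,a_t,b_t)+\alpha^nV^\mu_\alpha(x_n)$ has expectation at least $V^\mu_\alpha(x_0)$. The last term tends to zero uniformly, because the play stays in one $X_c$. Hence $\varphi^1$ guarantees $V^\mu_\alpha$, and symmetrically so does $\varphi^2$. □

From now on $V_\alpha:=V_\alpha^\theta$ and $G_\alpha:=G_\alpha^\theta$. One estimate handles changes both of the disturbance law and of the discount factor.

**Lemma 3.6.** Under Assumptions 3.1 and 3.3, for $\alpha,\gamma\in(0,1)$, $\mu\in\mathbb P(S)$ and $c\ge c_0$,

$$\|V^\mu_\gamma-V_\alpha\|_c\le\|G^\mu_\gamma-G_\alpha\|_c\le\frac{\|\gamma Q_\mu V_\alpha-\alpha Q_\theta V_\alpha\|_c}{1-\gamma}. \tag{6}$$

Proof. The first inequality follows from (3) and (4). For the second, write

$$G^\mu_\gamma-G_\alpha=\gamma Q_\mu(V^\mu_\gamma-V_\alpha)+(\gamma Q_\mu V_\alpha-\alpha Q_\theta V_\alpha).$$

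The first term on the right has norm at most $\gamma\|G^\mu_\gamma-G_\alpha\|_c<\infty$, and we rearrange. □

## 4. THE DISCOUNTED EMPIRICAL GAME

Let Assumptions 3.1 and 3.3 hold. Fix any $\theta_0\in\mathbb P(S)$ and put $\theta_t:=t^{-1}\sum_{i<t}\delta_{\xi_i}$ for $t\ge1$. An *empirical pair* at time $t$ for the discount factor $\alpha$ is any pair $(\varphi^1_t,\varphi^2_t)$ that satisfies (5) with $\mu=\theta_t$ and is measurable in $(x,\xi_0,\ldots,\xi_{t-1})$. These are the pairs of [9, (23), (24) and (40)], and they exist by Theorem 3.5. Define

$$\Delta_t(\alpha):=\sup_{\mathbb K}\frac{|Q_{\theta_t}V_\alpha-Q_\theta V_\alpha|}{W},\qquad\varepsilon_t(\alpha):=\frac{\Delta_t(\alpha)}{1-\alpha}. \tag{7}$$

By continuity the supremum may be taken over a countable dense set, so these are random variables. Lemma 3.6 with $\gamma=\alpha$ gives

$$\|V^{\theta_t}_\alpha-V_\alpha\|_c\le\|G^{\theta_t}_\alpha-G_\alpha\|_c\le c\,\varepsilon_t(\alpha). \tag{8}$$

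Inserting (8) in (5), we obtain the inequality on which both theorems rest: for $(x,a,b)\in\mathbb K$ with $x\in X_c$,

$$G_\alpha(x,a,\varphi_t^2)-2c\,\varepsilon_t(\alpha)\ \le\ V_\alpha(x)\ \le\ G_\alpha(x,\varphi_t^1,b)+2c\,\varepsilon_t(\alpha). \tag{9}$$

**The estimation error.** The quantity $\Delta_t(\alpha)$ is the supremum of $|\theta_t(f)-\theta(f)|$ over the family

$$\mathcal V_\alpha:=\{V_\alpha(F(x,a,b,\cdot))/W(x):(x,a,b)\in\mathbb K\}.$$

Let $D_0,\ldots,D_N$ be a Borel partition of $S$. If every $f\in\mathcal V_\alpha$ has oscillation at most $K$ on $S$ and at most $\eta$ on each of $D_1,\ldots,D_N$, then

$$\Delta_t(\alpha)\le\eta+K\theta(D_0)+K\sum_{i=0}^N|\theta_t(D_i)-\theta(D_i)|. \tag{10}$$

Indeed, after subtracting a constant we have $0\le f\le K$. The step function $\bar f:=\sum_{i\ge1}(\inf_{D_i}f)1_{D_i}$ contributes at most the terms with $i\ge1$. The remainder satisfies $0\le f-\bar f\le\eta+K1_{D_0}$, so it contributes at most $\eta+K\max\{\theta(D_0),\theta_t(D_0)\}$.

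For the rest of this section, fix $\alpha$ and a sequence of empirical pairs for it.

**Assumption 4.1.** $\mathcal V_\alpha$ is equicontinuous at every point of $S$.

Let $\varphi^i_\infty(\cdot|x,\omega)$ be any accumulation point of $\{\varphi^i_t(\cdot|x,\omega)\}_t$, chosen measurably in $(x,\omega)$. Such a choice is possible because a sequence of measurable selectors of a measurable compact-valued multifunction between Borel spaces has a measurable pointwise accumulation point [15]. Here this fact is applied on the product of $X$ with the space of sample sequences.

**Theorem 4.2.** Under Assumptions 3.1, 3.3 and 4.1:

(a) $\|V^{\theta_t}_\alpha-V_\alpha\|_W\to0$ a.s.;

(b) for almost every $\omega$, the stationary strategies $\varphi^i_\infty(\cdot|\cdot,\omega)$, $i=1,2$, are optimal in the true $\alpha$-discounted game;

(c) so are the nonrandom strategies $\hat\varphi^i_\infty(\cdot|x):=\int\varphi^i_\infty(\cdot|x,\omega)\,P(d\omega)$.

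Proof. By (4) with $c=c_0W(x)$, we may take $K=2c_0M/(1-\alpha)$ in (10). Given $\eta>0$, equicontinuity and separability provide a countable open cover of $S$ by sets on which every $f\in\mathcal V_\alpha$ has oscillation at most $\eta$. Make these sets disjoint and keep finitely many, so that the remainder $D_0$ has $\theta(D_0)\le\eta$. The strong law of large numbers and (10) give $\limsup_t\Delta_t(\alpha)\le(1+K)\eta$ a.s. Hence $\varepsilon_t(\alpha)\to0$ a.s.

Fix $\omega$ in this event. Part (a) follows from (8) and Remark 3.4(a). For each $x$, pass to the limit in each inequality of (9) along a subsequence defining the corresponding $\varphi^i_\infty(\cdot|x,\omega)$. Since $G_\alpha(x,\cdot,\cdot)$ is continuous on a compact set, this yields (5) with $\mu=\theta$, which proves (b). Finally, (5) is affine in each strategy and so is preserved by integration over $\omega$, which proves (c). □

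## 5. EMPIRICAL STRATEGIES UNDER THE AVERAGE CRITERION

As in [9], equicontinuity is now strengthened to a quantitative condition.

**Assumption 5.1.** (a) $S=\mathbb R^k$.

(b) $E|\xi_0|^{\bar m}<\infty$, where $\bar m:=km/[(m-k)(m-2)]$ and $m>\max\{2,k\}$ is a fixed real number.

(c) The functions in $\bigcup_{\alpha\in(0,1)}\mathcal V_\alpha$ have a common Lipschitz constant $L>0$.

Fix a nondecreasing sequence of discount factors $\alpha_t\to1$ such that

$$\tau_t:=(1-\alpha_t)^{-1}=O(t^\nu)\quad\text{for some }0<\nu<\frac1{m+2}. \tag{11}$$

Since $m>2$, this includes every sequence allowed in [9], where $\nu<1/(2m)$ and, in addition, the first $n$ terms change value only $o(n)$ times. For each $t$, let $(\varphi_t^1,\varphi_t^2)$ be any empirical pair at time $t$ for the discount factor $\alpha_t$.

**Theorem 5.2.** Under Assumptions 3.1, 3.2(a)–(b), 3.3 and 5.1, and with discount factors as in (11), the average game has a constant value $j^*$. Each of the following pairs $(\pi_*^1,\pi_*^2)$ is average optimal, that is,

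$$\inf_{\pi^2}J(x,\pi_*^1,\pi^2)=j^*=\sup_{\pi^1}J(x,\pi^1,\pi_*^2)\qquad\text{for all }x\in X:$$

(a) the strategies $\pi^i_*=\{\varphi^i_t\}$, computed from the disturbances observed during play;

(b) for almost every fixed sample $\omega$, the Markov strategies $\pi^i_*=\{\varphi^i_t(\cdot|\cdot,\omega)\}$;

(c) the nonrandom Markov strategies $\pi^i_*=\{\int\varphi^i_t(\cdot|\cdot,\omega)\,P(d\omega)\}$.

**Remark 5.3.** Parts (a) and (b) cover both readings of the random pair in [9, Theorem 5.3]. The printed statement of that theorem does not list Assumption 3.3. However, its strategies are constructed through [9, Theorem 4.1] and its proof uses the estimate [9, (29)], and both rest on that assumption. Example 6.1 shows that the statement is false without it.

### 5.1. Proof of Theorem 5.2

*Step 1: the centered values are bounded.* Put $u_\alpha:=V_\alpha-m^*(V_\alpha)$ and $j_\alpha:=(1-\alpha)m^*(V_\alpha)$. By (4) and Remark 3.4(a), we have $\|u_\alpha\|_W<\infty$, $|j_\alpha|\le c_0Md$, and

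$$u_\alpha+j_\alpha=\operatorname{val}(r+\alpha Q_\theta u_\alpha).$$

The kernel $Q_\theta-\psi m^*$ is nonnegative and $m^*(u_\alpha)=0$. Therefore

$$|Q_\theta u_\alpha|=|(Q_\theta-\psi m^*)u_\alpha|\le\|u_\alpha\|_W(Q_\theta W-\psi d)\le\beta\|u_\alpha\|_WW.$$

It follows that $\|u_\alpha\|_W\le M+c_0Md+\beta\|u_\alpha\|_W$. With $C:=M(1+c_0d)/(1-\beta)$, we conclude that for every $\alpha$

$$\|u_\alpha\|_W\le C,\qquad\text{and hence}\qquad\|(1-\alpha)V_\alpha-j_\alpha\|_c\le(1-\alpha)Cc. \tag{12}$$

*Step 2: the errors $\varepsilon_t:=\varepsilon_t(\alpha_t)$ vanish on average.* By (12) and Remark 3.4(a), $|u_\alpha(F(x,a,b,s))|\le c_0CW(x)$. So we may take $K=2c_0C$ in (10), for all $\alpha$.

For $t\ge1$, let $\eta:=t^{-1/(m+2)}$ and $R:=\eta^{-1/\bar m}$. Divide $[-R,R]^k$ into $N=O((R/\eta)^k)$ cells of diameter at most $\eta/L$, and let $D_0$ be the complement of this cube. Markov's inequality gives $\theta(D_0)=O(\eta)$. Since $k/\bar m<m-k$, we have $N=O(\eta^{-m})$. The binomial variance and the Cauchy–Schwarz inequality give

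$$E\sum_{i=0}^N|\theta_t(D_i)-\theta(D_i)|\le\sum_{i=0}^N\sqrt{\frac{\theta(D_i)}t}\le\sqrt{\frac{N+1}t}=O(\eta).$$

By (10) and (11), $E\varepsilon_t=O(t^{\nu-1/(m+2)})$. In particular $\sum_{t\ge1}\varepsilon_t/t$ has finite expectation and is finite a.s. Using Kronecker's lemma for the second limit, we get

$$\frac1n\sum_{t<n}E\varepsilon_t\to0,\qquad\frac1n\sum_{t<n}\varepsilon_t\to0\quad\text{a.s.} \tag{13}$$

*Step 3: summation.* Fix the initial state $x$, and put $c:=c_0W(x)$ and $v_t:=V_{\alpha_t}$. By (4), and by Lemma 3.6 with $\mu=\theta$,

$$\|v_t\|_c\le Mc\,\tau_t,\qquad\|v_t-v_{t-1}\|_c\le\tau_t(\alpha_t-\alpha_{t-1})Mc\,\tau_{t-1}=Mc(\tau_t-\tau_{t-1}).$$

Thus, along every play from $x$,

$$\Big|\sum_{t<n}[v_t(x_t)-v_t(x_{t+1})]\Big|\le\|v_0\|_c+\|v_{n-1}\|_c+\sum_{t=1}^{n-1}\|v_t-v_{t-1}\|_c\le2Mc\,\tau_{n-1}. \tag{14}$$

Let $e_t:=E\varepsilon_t$ in cases (a) and (c). In case (b), let $e_t:=\varepsilon_t(\omega)$, where $\omega$ is any sample for which the second limit in (13) holds. Let $\pi^2$ be arbitrary and write $\mathbf E:=E_x^{\pi^1_*,\pi^2}$. Conditioning on $h_t$ and applying (9) with $\alpha=\alpha_t$ gives

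$$\mathbf E\,[r(x_t,a_t,b_t)+\alpha_tv_t(x_{t+1})]=\mathbf E\,G_{\alpha_t}(x_t,a_t,b_t)\ge\mathbf E\,v_t(x_t)-2ce_t.$$

In case (a) we have used that the law of $\varepsilon_t$ does not depend on the strategies. In case (c) we have first integrated (9) over $\omega$. By (12), $\alpha_tv_t\le v_t-j_{\alpha_t}+Cc/\tau_t$ on $X_c$, so

$$\mathbf E\,r(x_t,a_t,b_t)\ge j_{\alpha_t}+\mathbf E\,[v_t(x_t)-v_t(x_{t+1})]-c\,(C/\tau_t+2e_t).$$

Sum over $t<n$ and use (14). Together with the symmetric argument for player 2, this yields, for all $\pi^1$ and $\pi^2$,

$$J_n(x,\pi^1,\pi_*^2)-c\rho_n\ \le\ \frac1n\sum_{t<n}j_{\alpha_t}\ \le\ J_n(x,\pi_*^1,\pi^2)+c\rho_n, \tag{15}$$

where

$$\rho_n:=\frac{2M\tau_{n-1}}n+\frac1n\sum_{t<n}\Big(\frac C{\tau_t}+2e_t\Big).$$

By (11), (13) and $\tau_t\to\infty$, we have $\rho_n\to0$. Define $j^*:=\liminf_nn^{-1}\sum_{t<n}j_{\alpha_t}$, a finite number independent of $x$. Taking lower limits in (15) gives

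$$J(x,\pi^1,\pi^2_*)\le j^*\le J(x,\pi^1_*,\pi^2)\qquad\text{for all }x,\pi^1,\pi^2.$$

Hence $j^*$ is the value and both strategies are optimal. □

## 6. CONCLUDING REMARKS

The proofs use neither Assumption 3.2(c) nor a bound on the number of changes of $\alpha_t$. Assumption 3.3, in contrast, cannot simply be deleted, even when all the empirical games have values. The following example, which plays no part in the proofs, shows this.

**Example 6.1.** Let $S=\mathbb R$, let $\theta$ be uniform on $[-1,1]$, and let $\theta_0$ be a point mass. Player 2 has a single action and $A(x)=\{-1,1\}$. The state space is the disjoint union of a point $o$ and the sets $\{1\}\times(0,\infty)$, $\{2\}\times\mathbb R$ and $\{3\}\times\mathbb R$. For $y>0$ put $g(y,s):=y^{-3}(1-y^{-3}|s-y|)^+$, so that $\int g(y,s)\,\theta(ds)\le1/2$ and $g(y,y)=y^{-3}$. The model is as follows.

| State | Payoff | Next state | $W$ |
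|---|---|---|---|
| $o$, with $a=-1$ | $0$ | $o$ | $8$ |
| $o$, with $a=1$ | $-1$ | $(1,s)$ if $s>0$, otherwise $o$ | $8$ |
| $(1,y)$ | $0$ | $(2,g(y,s))$ | $8$ |
| $(2,y)$ | $0$ | $(3,ays)$ | $2+2\lvert y\rvert$ |
| $(3,y)$ | $y$ | $o$ | $1+\lvert y\rvert$ |

Assumptions 3.1 and 3.2 hold with $M=1$, $\beta=1/2$, $m^*=\delta_o$ and $\psi=Q_\theta(\{o\}|\cdot)$. We have $V_\alpha(3,y)=y$ and $V_\alpha=0$ elsewhere, so Assumption 5.1 holds with $L=1/2$. Starting from $o$, the payoffs collected at states $(3,y)$ are integrable with mean zero under every strategy. The average value at $o$ is therefore $0$.

In each empirical game only finitely many states are reachable from a given state, so the discounted value exists and satisfies Shapley's equation. Let $\bar\xi_t$ be the sample mean. Let $\zeta_t$ be the least positive sample point, which exists with probability tending to one. Consider the strategy that plays $1$ at the first visit to $o$, the sign of $\bar\xi_t$ at states $(2,y)$, and $-1$ at later visits to $o$. Under $\theta_t$, the first two disturbances both equal $\zeta_t$ with probability at least $t^{-2}$. Hence

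$$V^{\theta_t}_{\alpha_t}(o)\ge-1+\alpha_t^3\,t^{-2}\zeta_t^{-3}|\bar\xi_t|=-1+\alpha_t^3\sqrt t\;\frac{|\sqrt t\,\bar\xi_t|}{(t\zeta_t)^3}.$$

Now $P(t\zeta_t>z)\le e^{-z/2}$ for $0\le z\le t$, and $\sqrt t\,\bar\xi_t$ has a nondegenerate normal limit. So $p_t:=P(V^{\theta_t}_{\alpha_t}(o)\le0)\to0$ for every sequence $\alpha_t\to1$.

When $V^{\theta_t}_{\alpha_t}(o)>0$, the action $-1$ at $o$ yields only $\alpha_tV^{\theta_t}_{\alpha_t}(o)$, so $\varphi^1_t$ chooses $1$ at $o$. Any four consecutive stages include a visit to $o$. For the strategies in parts (a) and (c) of Theorem 5.2, it follows that

$$nJ_n(o,\pi^1_*,\pi^2_*)\le-\lfloor n/4\rfloor+\sum_{t<n}p_t.$$

Thus $J(o,\pi_*^1,\pi_*^2)\le-1/4$, and $\pi^1_*$ is not average optimal. The same holds a.s. in case (b), since by Fatou's lemma the times with $V^{\theta_t}_{\alpha_t}(o)\le0$ have lower density zero a.s.
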